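# Counting the spurious minimizers of a discretized delamination problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the traction of an adhesive drops abruptly at certain openings, the energy of the bonded body is nonsmooth and nonconvex, and so is its finite element discretization. We ask how many discrete critical points correspond to one solution of the continuous problem. For plane elasticity and piecewise linear elements of size $h$, we prove that a nondegenerate solution with $m$ crack fronts is isolated, but splits into asymptotically $N^*(\log 1/h)^m$ strict local minimizers and $2^m$ times as many critical points. The constant $N^*$ is explicit. It is the same for every quadrature rule with positive weights, and the formula holds for stable and unstable solutions alike. We also locate the discrete fronts, and give an example with a unique continuous solution.

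## 1. Introduction

We count the local minimizers which discretization adds to the energy of a delamination problem. The setting is that of Dao, Gwinner, Noll and Ovcharova [5]. An elastic body is bonded by an adhesive whose traction drops whenever the opening $v_2$ passes one of finitely many thresholds. Piecewise linear elements and the trapezoidal rule lead to the program

$$
\begin{array}{ll}
\text{minimize} & \tfrac12 a(v,v)-\langle g,v\rangle+\sum_\nu c_\nu\min_i j_i(v_2(s_\nu))\\
\text{subject to} & v_2(s_\nu)\ge 0,
\end{array}\tag{1}
$$

of which [5] computes a critical point by a bundle method. Its authors observe that the choice of a branch $j_i$ at every node gives (1) a combinatorial character. How many of these choices are critical? If the continuous problem has a single solution, is the same true of (1) on a fine mesh?

The answer to the second question is no, and the first has an exact asymptotic answer. Call a point where the opening crosses a threshold a *front*. Near a nondegenerate solution with $m$ fronts, the number of local minimizers of (1) is asymptotic to

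$$
\frac{\kappa^m\,\delta_1^2\cdots\delta_m^2}{|\det H|}\,\Big(\log\frac1h\Big)^m .
$$

Here $|\delta_\alpha|$ is the drop in traction at front $\alpha$, $\kappa$ is an elastic constant, and $H$ is the Hessian of the energy with respect to the positions of the fronts. A better quadrature rule leaves this number unchanged. Since $H$ need not be positive definite, the discretization also turns unstable equilibria into clusters of stable ones.

The mechanism is as follows. A jump in traction makes the opening logarithmically steep, so the two nodes next to a front differ in opening by about $\kappa|\delta_\alpha|h\log(1/h)$. The front is in equilibrium whenever the threshold lies in this gap. Moving the front by one element shifts the gap only by $O(h)$, because two logarithmic contributions cancel. The main work is to prove this cancellation in the presence of the unilateral constraint, and to exclude fronts made of alternating broken and intact bonds.

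Convergence of subsequences of discrete solutions is treated in [7]. The standard uniqueness and error theory [6] assumes relaxed monotonicity, which a downward jump violates. Ovcharova and Banz [11] prove uniqueness for a downward jump when the opening stays well below the threshold, that is, in the absence of fronts. Several solutions of one discrete hemivariational inequality were recently observed numerically in [3]. We know of no earlier result which counts the discrete solutions near a front.

The structure of the paper is as follows. Section 2 states the problem and a Hölder estimate. Section 3 introduces frozen fronts, and section 4 develops the estimates near a front. The main result is in section 5. Section 6 discusses practical aspects, and section 7 treats an example.

Pinning of cracks by a lattice is classical in physics [12], and mesh-induced jumps in cohesive zone computations are familiar to engineers [1]. A related scalar free boundary problem is studied in [2]. Among our tools, hole filling is due to Widman [14], difference quotients on uniform meshes go back to Nitsche and Schatz [10], and the linearization of the constraint follows the idea of Mignot [9].

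## 2. The delamination problem

### 2.1. Continuous problem

Let $\Omega=(0,l_1)\times(0,l_2)$ be clamped on $\Gamma_u=\{0\}\times(0,l_2)$. The contact boundary $\Gamma_c$ is an open segment of the lower side, which we identify with an interval. Put

$$
V=\{v\in H^1(\Omega;\mathbb R^2):v=0\text{ on }\Gamma_u\},\qquad K=\{v\in V:v_2\ge0\text{ on }\Gamma_c\},
$$

and write $\|\cdot\|$ for the $H^1$-norm. The form $a(u,v)=\int_\Omega\mathbf C\nabla u:\nabla v$ is that of homogeneous isotropic elasticity with Lamé constants $\mu>0$, $\lambda\ge0$. It is coercive on $V$ by Korn's inequality. The load $g$ is a bounded traction on $\partial\Omega\setminus(\Gamma_u\cup\Gamma_c)$. We put

$$
\kappa=\frac{\lambda+2\mu}{2\pi\mu(\lambda+\mu)},
$$

which equals $2/(\pi E)$ in plane stress.

The adhesive is described by thresholds $0<t_1<\dots<t_k$ and convex polynomials $j_0,\dots,j_k$ of degree at most two. The continuous function $j$ equals $j_i$ on $[t_i,t_{i+1}]$, where $t_0=-\infty$ and $t_{k+1}=\infty$. As in [5], $j=\min_i j_i$ on $[0,\infty)$, and $j_{i-1}'(t_i)>j_i'(t_i)$.

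### 2.2. Discrete problem

We divide $\Omega$ into squares of side $h$, with the endpoints of $\Gamma_c$ as nodes, and cut the squares by parallel diagonals. Let $V_h\subset V$ be the piecewise linear space, $K_h=K\cap V_h$, and $I_h$ the nodal interpolation.

A *quadrature rule* has finitely many points in $[0,1]$ and positive weights with sum one. Divide $(0,1)$ into consecutive intervals whose lengths are the weights, and let $Y$ map each interval to the corresponding point. Extend $Y$ by $Y(s+1)=Y(s)+1$, and put

$$
Y_h(s)=hY(s/h),\qquad \hat v=v_2\circ Y_h .
$$

Then $Y_h$ is nondecreasing and maps every open edge into its closure. The energy computed with the composite rule is

$$
\Pi_h(v)=\tfrac12a(v,v)-\langle g,v\rangle+\int_{\Gamma_c}j(\hat v)\,ds .
$$

For the trapezoidal rule, $Y_h$ rounds to the nearest node, and we recover (1).

Sections 2–4 also allow exact integration, $Y=\mathrm{id}$. They further allow $h=0$, which stands for the continuous problem: $V_0=V$, the maps $I_0$ and $Y_0$ are identities, and every point counts as a node. Constants $C$ do not depend on $h$. For $v\in V_h$, every edge $e\subset\overline\Gamma_c$ and every $c\in\mathbb R$,

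$$
\|\hat v-c\|_{L^2(e)}\le C\|v_2-c\|_{L^2(e)},\qquad \|\hat v-v_2\|_{L^2(\Gamma_c)}\le Ch^{1/2}\|v\| .\tag{2}
$$

**Definition 1.** A function $u\in K_h$ is a *solution* if, for some measurable $\xi\in\partial j(\hat u)$, the *reaction* $\mathcal R(v)=a(u,v)+\int_{\Gamma_c}\xi\hat v\,ds-\langle g,v\rangle$ satisfies

$$
\mathcal R\ge0\ \text{ on }K_h,\qquad \mathcal R(u)=0 .\tag{3}
$$

As $-j$ is Clarke regular, the solutions are the KKT-points of $\Pi_h$ on $K_h$; see [4]. They include all local minimizers.

### 2.3. A Hölder estimate

Let $B_r(s)=\Omega\cap\big((s-r,s+r)\times(0,r)\big)$. A function is *supported in* $B_r(s)$ if it vanishes on the rest of $\Omega$.

**Lemma 1.** *There is $\beta\in(0,\frac12)$ with the following property. Let $s_0\in\overline\Gamma_c$, $R>0$ and $h\le R\le\min(l_2,|\Gamma_c|)$. Let $\ell(v)=\int_{\partial\Omega}f\cdot v+\int_{\Gamma_c}f_c\hat v$ and $N=\|f\|_{L^2}+\|f_c\|_{L^2}$. Suppose $z\in V_h$ satisfies one of the following conditions:*

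- *$a(z,v)=\ell(v)$ for all $v\in V_h$ supported in $B_R(s_0)$;*
- *$z\in K_h$, and $a(z,v)\ge\ell(v)$ for all such $v$ with $z+v\in K_h$.*

*Then, for $s,s'\in\overline\Gamma_c$ within $R/2$ of $s_0$,*

$$
|z(s)-z(s')|\le C\Big(\frac{|s-s'|}{R}\Big)^{\beta}\big(\|\nabla z\|_{L^2(B_R(s_0))}+R^{1/2}N\big).
$$

*Proof.* Put $B_r=B_r(s)$ and $E(r)=\int_{B_r}|\nabla z|^2$, and let $h\le r\le R/8$. If $s\le4r$, put $c=0$. Otherwise let $c$ be the mean of $z$ over a segment of $\Gamma_c$ of length $r$ lying at distance between $2r$ and $3r$ from $s$. In both cases the Poincaré–Friedrichs inequality gives

$$
\int_{B_{4r}\setminus B_r}|z-c|^2\le Cr^2\big(E(4r)-E(r)\big).
$$

Take a cutoff $0\le\zeta\le1$ which is $1$ on $B_{2r}$ and $0$ outside $B_{3r}$, with $|\nabla\zeta|\le C/r$. Then $\varphi=I_h(\zeta(z-c))\in V_h$ is supported in $B_{4r}$. If $z\in K_h$, then $c_2\ge0$, and so $z-\varphi\in K_h$. Under either hypothesis,

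$$
a(z,\varphi)\le\ell(\varphi)\le Cr^{1/2}N\|\nabla\varphi\|_{L^2}.
$$

Since $\nabla\varphi=\nabla z$ on $B_r$, we also have $a(\varphi-z,\varphi)\le C(E(4r)-E(r))$. By coercivity,

$$
E(r)\le\|\nabla\varphi\|_{L^2}^2\le C\big(E(4r)-E(r)\big)+CN^2r .
$$

Thus $E(r)\le\vartheta E(4r)+CN^2r$ with $\vartheta<1$. Iteration gives $E(r)\le C(r/R)^{2\beta}(E(R/2)+N^2R)$ for $h\le r\le R/2$. This extends to $r<h$, because $\nabla z$ is piecewise constant. The mean oscillation of $z$ on $\Gamma_c\cap(s-r,s+r)$ is at most $CE(r)^{1/2}$ by the trace inequality. Campanato's criterion finishes the proof. $\square$

In particular, solutions which are bounded in $V$ have uniformly Hölder continuous traces on $\overline\Gamma_c$.

## 3. The concept of frozen fronts

**Definition 2.** A solution $u^*$ of the continuous problem, with traction $\xi^*$ and reaction $\mathcal R^*$, is *regular* if the following conditions hold.

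$(H_1)$ On $\overline\Gamma_c$, the opening $u_2^*$ takes a threshold value only at $m\ge1$ points $p_1^*<\dots<p_m^*$. These are interior points, and $u_2^*$ crosses the threshold $\theta_\alpha=u_2^*(p_\alpha^*)$ at each of them.

$(H_2)$ The contact set $Z=\{s\in\overline\Gamma_c:u_2^*(s)=0\}$ is a finite union of points and intervals. If $v\in K$ and $\mathcal R^*(v)=0$, then $v_2=0$ a.e. on $Z$.

Condition $(H_2)$ is strict complementarity. It holds automatically when $Z$ is finite.

We fix a regular solution $u^*$. Let $j^{(0)},\dots,j^{(m)}$ be the branches which are active on the consecutive intervals cut out by the fronts, and put

$$
d_\alpha=j^{(\alpha-1)}-j^{(\alpha)},\qquad\delta_\alpha=d_\alpha'(\theta_\alpha).
$$

Then $d_\alpha(\theta_\alpha)=0$. The number $\delta_\alpha$ is positive at an upward crossing and negative at a downward one.

Fix $0<r_0\le\min(1,l_2/5)$ so small that the intervals $J_\alpha=[p_\alpha^*-4r_0,p_\alpha^*+4r_0]$ are disjoint and contained in $\Gamma_c\setminus Z$. Put $U_\alpha=B_{r_0}(p^*_\alpha)$ and $U_\alpha^+=B_{4r_0}(p^*_\alpha)$. From now on $h\le r_0/32$.

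Let $P=\{p\in\mathbb R^m:|p-p^*|_\infty\le r_0/4\}$, and let $p_0,p_{m+1}$ be the endpoints of $\Gamma_c$. For $p\in P$ the *frozen energy* is

$$
\Pi_h^p(v)=\tfrac12a(v,v)-\langle g,v\rangle+\sum_{\alpha=0}^m\int_{p_\alpha}^{p_{\alpha+1}}j^{(\alpha)}(\hat v)\,ds .\tag{4}
$$

It is strongly convex. Its minimizer $u_h^p$ on $K_h$ is characterized by (3), with $\xi=(j^{(\alpha)})'(\hat u)$ on $(p_\alpha,p_{\alpha+1})$. In particular $u_0^{p^*}=u^*$. We put

$$
F_{h,\alpha}(p)=u^p_{h,2}(p_\alpha)-\theta_\alpha,\qquad W(p)=\Pi_0^p(u_0^p).
$$

**Lemma 2.** *If $h_n\to0$ and $p^n\to p$, then $u_{h_n}^{p^n}\to u_0^p$ in $V$ and uniformly on $\overline\Gamma_c$. Hence $F_h\to F_0$ uniformly on $P$. Every $F_h$ is continuous, and $W$ is of class $C^1$ with*

$$
\partial_\alpha W(p)=d_\alpha\big(\theta_\alpha+F_{0,\alpha}(p)\big).\tag{5}
$$

*Proof.* The minimizers $u^n=u_{h_n}^{p^n}$ are bounded. Along a subsequence they converge weakly to some $u\in K$, and $\hat u^n\to u_2$ in $L^2(\Gamma_c)$ by (2). Smooth functions are dense in $K$. Comparing $u^n$ with their interpolants shows that $u=u_0^p$ and $a(u^n,u^n)\to a(u,u)$. So the convergence is strong, and it is uniform on $\overline\Gamma_c$ by Lemma 1. The same argument gives continuity in $p$ for fixed $h$.

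Finally, $W(\tilde p)-W(p)\le\sum_\alpha\int_{p_\alpha}^{\tilde p_\alpha}d_\alpha(u^p_{0,2})\,ds$. The reverse inequality holds with $u_0^{\tilde p}$ in place of $u_0^p$. This gives (5). $\square$

Lemma 6 will show that the Hessian $H=\nabla^2W(p^*)$ exists. We call $u^*$ *nondegenerate* if $H$ is invertible.

## 4. Elements of the analysis

A number $\tau>0$ is *admissible* if $\tau\le r_0/32$ and, in case $h>0$, $\tau$ is a multiple of $h$.

### 4.1. Concentrated loads

Let $|s_0-p_\alpha^*|\le r_0/4$, and let $\langle v\rangle_r$ be the mean of $v$ over $(s_0-r,s_0+r)$. The trace theorem gives, for $r\le r_0/2$,

$$
\frac1r\int_{s_0-r}^{s_0+r}|v-\langle v\rangle_r|^2\le C\|v\|^2,\qquad
|\langle v\rangle_{2r}-\langle v\rangle_r|\le C\|v\|,\qquad
|\langle v\rangle_r|\le C\sqrt{\log(1/r)}\,\|v\| .\tag{6}
$$

The last estimate holds because the normalized indicator of the interval has $H^{-1/2}$-norm $O(\sqrt{\log(1/r)})$.

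**Lemma 3.** *Let $\tau$ be admissible. Let $q$ vanish outside $[s_0-4\tau,s_0+4\tau]$, with $|q|\le C_0/\tau$, and put $M=\int q$. Suppose $z\in V_h$ satisfies*

$$
a(z,v)+\int_{\Gamma_c}b\,\hat z\hat v=\int_{\Gamma_c}q\hat v+\ell(v)+\Lambda(v)\qquad(v\in V_h),\tag{7}
$$

*where $0\le b\le C_0$, $|\ell(v)|\le C_0\|v\|$ and $\Lambda(z)\le0$. Suppose also that the linear functionals $\ell$ and $\Lambda$ vanish on functions supported in any one of $U_1,\dots,U_m$. Then*

$$
z_2(s)=M\kappa\log(1/\tau)+O\big(\sqrt{\log(1/\tau)}\big)\qquad\text{for }|s-s_0|\le8\tau,
$$

*and $z_2(s)=O(1)$ for $|s-p_\gamma^*|\le r_0/2$, $\gamma\ne\alpha$.*

*Proof.* 1) We use Flamant's solution [13] of the Lamé system in the upper half-plane. It has the form $\Phi(x)=-\kappa\log|x|\,(0,1)+\Theta(x/|x|)$, with $\Theta$ smooth on the closed half circle. Its stress is $-\frac2\pi x_2\,x\otimes x/|x|^4$.

Take a smooth cutoff $\zeta$ which is $1$ on $B_{r_0/4}(s_0)$ and $0$ outside $B_{r_0/2}(s_0)$. Put

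$$
\Psi(x)=\zeta(x)\,\Phi(x_1-s_0,x_2+\tau),\qquad\psi=I_h\Psi .
$$

Then $\psi$ is supported in $U_\alpha$, and $|\nabla^i\Psi|\le C(|x-(s_0,0)|+\tau)^{-i}$ for $i=1,2$. Hence $\|\psi-\Psi\|\le Ch/\tau\le C$, and

$$
\|\psi\|_{L^2(\Gamma_c)}\le C,\qquad\|\nabla\psi\|_{L^2(B_{16\tau}(s_0))}\le C,\qquad\langle\psi_2\rangle_\tau=\kappa\log(1/\tau)+O(1).\tag{8}
$$

2) Integration by parts gives $a(\Psi,v)=\int_{\Gamma_c}\zeta\,k_\tau\cdot v+O(\|v\|)$, where

$$
k_\tau(s)=\frac2\pi\,\frac{\tau^2\,(s-s_0,\tau)}{((s-s_0)^2+\tau^2)^2}.
$$

We have $\int_{\mathbb R}k_\tau=(0,1)$ and $|k_\tau|\le C\tau^2(|s-s_0|+\tau)^{-3}$. Summing (6) over dyadic intervals gives $a(\psi,v)=\langle v_2\rangle_\tau+O(\|v\|)$. By (2) and (6), also $\int q\hat v=M\langle v_2\rangle_\tau+O(\|v\|)$. Therefore

$$
\Big|\int_{\Gamma_c}q\hat v-M\,a(\psi,v)\Big|\le C\|v\|\qquad(v\in V_h).\tag{9}
$$

3) Test (7) with $w=z-M\psi$. Since $\Lambda(w)=\Lambda(z)\le0$, estimates (8) and (9) give $a(w,w)+\int b\hat w^2\le C\|w\|$. So $\|w\|\le C$.

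It follows that $\|\hat z\|_{L^2(\Gamma_c)}\le C$, that $\|\nabla z\|_{L^2(B_{16\tau}(s_0))}\le C$, and that

$$
\langle z_2\rangle_\tau=M\kappa\log(1/\tau)+O\big(\sqrt{\log(1/\tau)}\big).
$$

Lemma 1, with $R=16\tau$ and $f_c=q-b\hat z$, bounds the oscillation of $z$ on $|s-s_0|\le8\tau$ by a constant. This proves the first claim. On $U_\gamma$ we have $z=w$, and Lemma 1 with $R=r_0$ and $f_c=-b\hat z$ proves the second. $\square$

### 4.2. Difference quotients

Put $\epsilon(u)=\|u-u^*\|+\|u_2-u_2^*\|_{L^\infty(\Gamma_c)}$. Fix $\epsilon_0>0$ so small that $\epsilon(u)\le\epsilon_0$ has two consequences. First, $u_2>0$ on every $J_\alpha$. Second, the only threshold values taken by $u_2$ are values $\theta_\alpha$, at points within $r_0/8$ of $p_\alpha^*$.

A *state* is a solution or a frozen minimizer with $\epsilon(u)\le\epsilon_0$. The reaction of a state vanishes on functions supported in $U_\alpha^+$. On $J_\alpha$ its traction has the form

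$$
\xi=(j^{(\alpha-1)})'(\hat u)-\chi\,d_\alpha'(\hat u),\qquad0\le\chi\le1,\tag{10}
$$

with $\chi=0$ to the left of $p_\alpha^*-r_0/2$ and $\chi=1$ to the right of $p_\alpha^*+r_0/2$. For $u_h^p$, the function $\chi$ is the indicator of $\{s>p_\alpha\}$.

Fix $\alpha$ and a smooth cutoff $\eta$ which is $1$ on $B_{2r_0}(p_\alpha^*)$ and $0$ outside $B_{3r_0}(p_\alpha^*)$. For admissible $\tau$ put

$$
D^\pm v=v(x_1\pm\tau,x_2)-v(x_1,x_2),\qquad S^\pm v=\tau^{-1}I_h(\eta D^\pm v).
$$

**Lemma 4.** *If $u$ is a state, then $z=S^+u$ satisfies the conditions on equation (7) stated in Lemma 3 for $b$, $\ell$ and $\Lambda$, with $\Lambda=0$ and*

$$
q=\tau^{-1}d_\alpha'(\hat u)\,D^+\chi,\qquad b=(j^{(\alpha-1)})''-\chi(\cdot+\tau)\,d_\alpha''\quad\text{on }\operatorname{supp}\hat z .
$$

*Moreover, there is $\ell_\alpha^*\in V^*$ such that $\ell(v_h)\to\ell_\alpha^*(v)$ whenever $\tau\to0$, $u\to u^*$ and $v_h\to v$ in $V$, and $\xi\to\xi^*$ in $L^2$.*

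*Proof.* 1) Since $D^+$ and $D^-$ are adjoint, $a(\eta D^+u,v)-a(u,\eta D^-v)$ equals

$$
\int_\Omega\mathbf C(D^+u\otimes\nabla\eta):\nabla v-\mathbf C\nabla u:(D^-v\otimes\nabla\eta)-(D^+\eta)\,\mathbf C\nabla u(x_1+\tau,x_2):\nabla v .\tag{11}
$$

The mesh is invariant under the shift, so $D^\pm v$ is piecewise linear near $\operatorname{supp}\eta$. Hence $\|\tau S^\pm v-\eta D^\pm v\|\le Ch\|D^\pm v\|_{H^1}$, where the last norm is taken near $\operatorname{supp}\eta$. Therefore

$$
\ell_1(v):=a(S^+u,v)-a(u,S^-v)
$$

is bounded by $C\|v\|$. In the stated limit $\|D^+u\|_{H^1}$ and $\|D^-v_h\|_{H^1}$ tend to zero, so the interpolation errors disappear. By (11), $\ell_1(v_h)$ tends to

$$
\ell_1^*(v)=\int_\Omega\mathbf C(\partial_1u^*\otimes\nabla\eta):\nabla v+\mathbf C\nabla u^*:(\partial_1v\otimes\nabla\eta)-\partial_1\eta\,\mathbf C\nabla u^*:\nabla v .
$$

2) The reaction and the load vanish on $S^-v$, so $a(u,S^-v)=-\int\xi\,\widehat{S^-v}$. Since $Y_h$ commutes with the shift,

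$$
\widehat{S^\pm v}=\tau^{-1}\eta D^\pm\hat v+e^\pm(v).
$$

On each edge, $|e^\pm(v)|\le C(h/\tau)\max|D^\pm v_2|$. Hence $\|e^\pm(v)\|_{L^2}\le C\tau^{1/2}\|v\|$.

By (10), $D^+\xi=b\,D^+\hat u-d_\alpha'(\hat u)D^+\chi$. Here $b\ge0$, because $b$ is a convex combination of second derivatives of branches. Moving $D^-$ onto $\eta\xi$, we obtain (7) with

$$
\ell(v)=\ell_1(v)-\int\xi\,e^-(v)+\int b\,e^+(u)\,\hat v-\tau^{-1}\int(D^+\eta)\,\xi(\cdot+\tau)\,\hat v .
$$

This functional is uniformly bounded, and its limit is $\ell_\alpha^*(v)=\ell_1^*(v)-\int_{\Gamma_c}\partial_1\eta\,\xi^*v_2$. If $v$ is supported in some $U_\gamma$, then $\eta$ is constant near its support, and every term vanishes. $\square$

Now suppose that $\chi=0$ to the left of $s_0-2\tau$ and $\chi=1$ to the right of $s_0+2\tau$. Then $D^+\chi$ is supported in $[s_0-3\tau,s_0+2\tau]$ and has integral $\tau$. So Lemma 3 applies with $M=\delta_\alpha+o(1)$, and gives

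$$
u_2(s+\tau)-u_2(s)=(\kappa\delta_\alpha+o(1))\,\tau\log(1/\tau)\qquad\text{for }|s-s_0|\le8\tau .\tag{12}
$$

The term $o(1)$ tends to zero uniformly as $\tau+|s_0-p_\alpha^*|+\epsilon(u)\to0$.

For $h>0$ write $L=\log(1/h)$. Taking $\tau=h$ and $s_0=p_\alpha$ in (12), we find, as $(p,h)\to(p^*,0)$,

$$
u^p_{h,2}(y)-u^p_{h,2}(y')=(\kappa\delta_\alpha+o(1))\,L\,(y-y')\qquad\text{for }y,y'\text{ within }4h\text{ of }p_\alpha .\tag{13}
$$

### 4.3. Fronts are sharp

**Lemma 5.** *Let $h$ be sufficiently small.*

*(a) Let $u$ be a solution with $\epsilon(u)$ sufficiently small. Then $u_2-\theta_\alpha$ has exactly one zero $y_\alpha$ in $J_\alpha$. Moreover, $u=u_h^p$ for some $p\in P$ with*

$$
Y_h(p_\alpha-)\le y_\alpha\le Y_h(p_\alpha+),\qquad\alpha=1,\dots,m.\tag{14}
$$

*(b) Conversely, let $h>0$ and let $p$ be sufficiently close to $p^*$. If the functions $u^p_{h,2}-\theta_\alpha$ have zeros $y_\alpha$ satisfying (14), then $u_h^p$ is a solution.*

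*Proof.* We argue for $\delta_\alpha>0$. In the other case the signs of $u_2-\theta_\alpha$ are reversed.

(a) Let $s'$ be the first node in $J_\alpha$ with $u_2\ge\theta_\alpha$, and $s''$ the last with $u_2\le\theta_\alpha$. Both are close to $p_\alpha^*$. Suppose $s''>s'$, and put $\tau=s''-s'$. Then $\chi=0$ to the left of $s'-h$, and $\chi=1$ to the right of $s''+h$. So (12) applies with $s_0=s=s'$ and gives $u_2(s'')>u_2(s')$, a contradiction.

Hence $s''\le s'$. Thus $u_2-\theta_\alpha$ has a single zero $y_\alpha$, is negative to its left, and is positive to its right. Consequently $\chi=0$ where $Y_h<y_\alpha$, and $\chi=1$ where $Y_h>y_\alpha$.

On the interval where $Y_h=y_\alpha$, all functions $\hat v$ are constant, so only the integral of $\chi$ over this interval enters the reaction. We may therefore replace $\chi$ by the indicator of $\{s>p_\alpha\}$, with $p_\alpha$ as in (14). Then (3) says that $u=u_h^p$.

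(b) Put $u=u_h^p$, which is a state by Lemma 2. By (13), $u_2$ is strictly increasing within $4h$ of $p_\alpha$. So $u_2>\theta_\alpha$ at the first node $s_1$ to the right of $y_\alpha$.

Apply (12) with $s_0=p_\alpha$, $s=s_1$ and variable $\tau$. It shows that $u_2>\theta_\alpha$ at all further nodes up to a fixed small distance. Beyond that distance, the same follows on $J_\alpha$ from the uniform closeness of $u_2$ to $u_2^*$. The left side is treated in the same way. By (14), the frozen traction therefore belongs to $\partial j(\hat u)$ almost everywhere. $\square$

### 4.4. Moving a front

By (13), the opening has slope of order $L$ at a front. The next lemma shows that the opening at a *moving* front nevertheless varies at a bounded rate.

**Lemma 6.** *There is a matrix $A$, independent of $h$ and of the quadrature rule, such that*

$$
F_h(\tilde p)-F_h(p)=A(\tilde p-p)+o\big(|\tilde p-p|+hL\big)\qquad\text{as }p,\tilde p\to p^*,\ h\to0,\tag{15}
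$$

*where $hL=0$ for $h=0$. In particular, $H=\nabla^2W(p^*)$ exists and equals $\operatorname{diag}(\delta_\alpha)A$.*

*Proof.* 1) Let $\tau$ be admissible and $\tilde p=p+te_\alpha$ with $0\le t\le\tau$. Write $u=u_h^p$ and $\tilde u=u_h^{\tilde p}$, with reactions $\mathcal R$ and $\tilde{\mathcal R}$. Let $b^p=(j^{(\gamma)})''$ on $(p_\gamma,p_{\gamma+1})$. Then $z=(\tilde u-u)/\tau$ satisfies

$$
a(z,v)+\int b^p\hat z\hat v=-\frac1\tau\int_{p_\alpha}^{p_\alpha+t}d_\alpha'(\hat{\tilde u})\,\hat v+\Lambda(v),\qquad\Lambda=\frac{\tilde{\mathcal R}-\mathcal R}\tau .\tag{16}
$$

By (3), $\Lambda(z)=-\tau^{-2}\big(\tilde{\mathcal R}(u)+\mathcal R(\tilde u)\big)\le0$.

2) *Steps of at most one element.* Let $\tau=h>0$. Lemma 3 applies to (16), with $M=-(t/h)(\delta_\alpha+o(1))$. It gives $\tilde u_2(p_\gamma)-u_2(p_\gamma)=O(h)$ for $\gamma\neq\alpha$, and

$$
\tilde u_2(p_\alpha)-u_2(p_\alpha)=-\kappa\delta_\alpha Lt+o(hL).
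$$

By (13), $\tilde u_2(\tilde p_\alpha)-\tilde u_2(p_\alpha)=\kappa\delta_\alpha Lt+o(hL)$. Adding, we get $F_h(\tilde p)-F_h(p)=o(hL)$.

3) *Admissible steps.* Let $t=\tau$ and put $w=z+S^+\tilde u$. Then

$$
w_2(p_\gamma)=\frac{F_{h,\gamma}(\tilde p)-F_{h,\gamma}(p)}{\tau}\qquad\text{for all }\gamma .
$$

In Lemma 4 for $\tilde u$, the coefficient $b$ equals $b^p$, and $D^+\chi$ is the indicator of $(p_\alpha,p_\alpha+\tau)$. So the load $q$ cancels the concentrated load in (16) exactly, and

$$
a(w,v)+\int b^p\hat w\hat v=\ell(v)+\Lambda(v)\qquad(v\in V_h).\tag{17}
$$

Take $v=w$ and note that $\Lambda(w)=\Lambda(z)\le0$. This gives $\|w\|\le C$ and $\mathcal R(\tilde u)\le C\tau^2$.

Consider a sequence with $(p,\tau)\to(p^*,0)$. Along a subsequence, $w$ converges weakly to some $w^\alpha\in V$.

4) We show that $w^\alpha$ lies in $V_Z=\{v\in V:v_2=0\text{ a.e. on }Z\}$. The functions $(0,I_h|w_2|)$ are bounded in $V$, since taking absolute values does not increase differences of nodal values. They converge weakly to $(0,|w_2^\alpha|)$.

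They differ from $(0,I_h|z_2|)$ by functions supported in $U_\alpha^+$. Also $(u+\tilde u)/\tau-(0,I_h|z_2|)\in K_h$. Hence

$$
0\le\mathcal R(0,I_h|w_2|)=\mathcal R(0,I_h|z_2|)\le\mathcal R(u+\tilde u)/\tau\le C\tau .
$$

As $u\to u^*$ and $\xi\to\xi^*$ strongly, we obtain $\mathcal R^*(0,|w_2^\alpha|)=0$. Now $(H_2)$ gives $w^\alpha\in V_Z$.

5) Let $v\in V$ be smooth, with $v_2=0$ on $\Gamma_c$ near $Z$. Since $u_2$ and $\tilde u_2$ converge uniformly to $u_2^*$, eventually $\Lambda(I_hv)=0$. Passing to the limit in (17) gives

$$
a(w^\alpha,v)+\int b^{p^*}w_2^\alpha v_2=\ell_\alpha^*(v).
$$

Such $v$ are dense in $V_Z$, because $Z$ is a finite union of intervals and points, and points have zero capacity. So $w^\alpha$ is the unique solution of a coercive problem on $V_Z$, and does not depend on the sequence.

For test functions supported in $U_\gamma$, the right side of (17) vanishes. By Lemma 1, the functions $w_2$ are equicontinuous near $p_\gamma^*$. Therefore $w_2(p_\gamma)\to w_2^\alpha(p_\gamma^*)=:A_{\gamma\alpha}$. We have proved that

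$$
F_h(p+\tau e_\alpha)-F_h(p)=\tau\,(Ae_\alpha+o(1)).
$$

6) For general $p,\tilde p$, change one coordinate at a time. If $h=0$, use part 5). If $h>0$, use part 5) for the steps of length $h$ and part 2) for the at most $m$ remainders. This proves (15). The last claim follows from (5) and $F_0(p^*)=0$. $\square$

## 5. Main counting result

We fix a quadrature rule, and let $\omega_-$ and $\omega_+$ be the infimum and supremum of $s-Y(s)$. By Lemma 5, a solution near $u^*$ has a well-defined vector of fronts $y\in\mathbb R^m$. Its *type* is the set of those $\alpha$ for which $y_\alpha$ is a quadrature point.

**Theorem 1.** *Let $u^*$ be a regular nondegenerate solution, and put*

$$
N^*=\frac{\kappa^m\,\delta_1^2\cdots\delta_m^2}{|\det H|}.
$$

*For every sufficiently small $\rho>0$, $u^*$ is the only solution of the continuous problem in the ball $\|u-u^*\|\le\rho$. As $h\to0$, the discrete solutions in this ball converge to $u^*$ and have the following properties.*

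1. *For each $T\subset\{1,\dots,m\}$, there are $(N^*+o(1))(\log1/h)^m$ solutions of type $T$.*
2. *The solutions of type $\emptyset$ are strict local minimizers of $\Pi_h$ on $K_h$. The others are not local minimizers.*
3. *There are points $\bar p_h\to p^*$ such that the vectors $(y-\bar p_h)/(h\log(1/h))$ of the local minimizers form a set converging in the Hausdorff distance to the parallelepiped*
$$
H^{-1}\operatorname{diag}(\kappa\delta_\alpha^2)\,[\omega_-,\omega_+]^m .
$$

*Proof.* 1) *Localization.* The matrix $A$ is invertible, so (15) gives $|F_0(p)|\ge c|p-p^*|$ on a closed neighborhood of $p^*$. By Lemma 1, solutions satisfy $\epsilon(u)\to0$ as $\|u-u^*\|\to0$, uniformly in $h$. So for small $\rho$ and $h$, Lemma 5(a) represents every solution in the ball as $u_h^p$, with $p$ in that neighborhood.

For $h=0$, (14) gives $F_0(p)=0$, hence $u=u^*$. For $h>0$ we have $|y_\alpha-p_\alpha|\le h$, so $|F_h(p)|\le Ch^\beta$. As $F_h\to F_0$ uniformly, $p\to p^*$ uniformly over these solutions. By Lemma 2 they converge to $u^*$.

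The map $p\mapsto p-A^{-1}F_h(p)$ sends any sufficiently small closed ball around $p^*$ into itself once $h$ is small. Brouwer's theorem gives points $\bar p_h\to p^*$ with $F_h(\bar p_h)=0$.

2) *Rescaling.* Put

$$
x=\frac{p-\bar p_h}{hL},\qquad B=\operatorname{diag}(\kappa\delta_\alpha)^{-1}A=\operatorname{diag}(\kappa\delta_\alpha^2)^{-1}H .
$$

Then $|\det B|=1/N^*$. By (13) and (15), for $|s-p_\alpha|\le h$ and $(p,h)\to(p^*,0)$,

$$
\frac{u^p_{h,2}(s)-\theta_\alpha}{\kappa\delta_\alpha hL}=(Bx)_\alpha-\frac{p_\alpha-s}h+o(1+|x|).\tag{18}
$$

For a solution, the left side vanishes at $s=y_\alpha$. Hence $x$ stays bounded over all solutions in the ball.

3) *Faces.* The line is partitioned into *cells*, the maximal open intervals on which $Y$ is constant, and *jump points* of $Y$. With a cell $e$ we associate the interval $\omega(e)=\{s-Y(s):s\in e\}$. With a jump point $e$ we associate $\omega(e)=[e-Y(e+),\,e-Y(e-)]$.

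For a cell, the length of $\omega(e)$ is a quadrature weight. For a jump point, it is the distance between two consecutive quadrature points. Summing over one period,

$$
\sum_{\text{cells}}|\omega(e)|=\sum_{\text{jump points}}|\omega(e)|=1 .\tag{19}
$$

A *face* is a product $E=h(E_1\times\dots\times E_m)$ of cells and jump points. Its type is the set of $\alpha$ for which $E_\alpha$ is a cell. Put $\omega(E)=\prod_\alpha\omega(E_\alpha)$, and let $x_E$ be the value of $x$ at the center of $E$. On $\overline E$ we have $x=x_E+O(1/L)$.

For a given solution, the set of all $p$ satisfying (14) is the closure of exactly one face $E$. We say that $E$ *carries* the solution. The face and the solution have the same type.

4) *A face carries at most one solution.* Let a face of type $T$ carry $u=u_h^p$ and $\tilde u=u_h^{\tilde p}$, with $p,\tilde p\in\overline E$. For $\alpha\in T$ the two solutions have the same front $y_\alpha$, namely the quadrature point of the cell. By (4),

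$$
\Pi_h^{\tilde p}(v)-\Pi_h^p(v)=\sum_{\alpha\in T}(\tilde p_\alpha-p_\alpha)\,d_\alpha(v_2(y_\alpha)).
$$

This vanishes at $v=u$ and at $v=\tilde u$, since $d_\alpha(\theta_\alpha)=0$. Hence

$$
\Pi_h^p(\tilde u)=\Pi_h^{\tilde p}(\tilde u)\le\Pi_h^{\tilde p}(u)=\Pi_h^p(u),
$$

and $\tilde u=u$ by strict convexity.

5) *Which faces carry a solution.* If $E$ carries a solution, then (18) with $s=y_\alpha$ shows that $Bx_E$ is within $o(1)$ of $\omega(E)$.

Conversely, fix $\varepsilon>0$. Suppose $Bx_E$ lies in $\omega(E)$, at distance at least $\varepsilon$ from its boundary, and let $h$ be small.

For $\alpha\in T$, let $y_\alpha$ be the quadrature point of the cell $hE_\alpha$. By (18), the continuous function $p\mapsto u^p_{h,2}(y_\alpha)-\theta_\alpha$ has strictly opposite signs on the two sides of $\overline E$ in direction $\alpha$. The Poincaré–Miranda theorem [8] gives a common zero $p\in E$ of these functions. If $T=\emptyset$, we take the only point $p$ of $E$.

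For $\alpha\notin T$, (18) shows that $u^p_{h,2}-\theta_\alpha$ has strictly opposite signs at $Y_h(p_\alpha-)$ and $Y_h(p_\alpha+)$. So it has a zero $y_\alpha$ strictly between them.

By Lemma 5(b), $u_h^p$ is a solution. It is carried by $E$, and it lies in the ball because $p\to p^*$.

6) *Counting.* Modulo $h\mathbb Z^m$ there are finitely many classes of faces, and $\omega(E)$ is constant on each class. As $E$ runs through a class, $x_E$ runs through a translate of the lattice $L^{-1}\mathbb Z^m$. By parts 4) and 5), letting $\varepsilon\to0$, the class carries

$$
\Big(\frac{\operatorname{vol}\omega(E)}{|\det B|}+o(1)\Big)L^m
$$

solutions. By (19), the volumes of the classes of any given type sum to one. This proves statement 1.

The periodic function $s-Y(s)$ decreases only at its jumps. So the intervals $\omega(e)$ of the jump points cover $[\omega_-,\omega_+]$. By part 5), the points $Bx_E$ of the solutions of type $\emptyset$ therefore converge, as a set, to $[\omega_-,\omega_+]^m$. Since $|y_\alpha-p_\alpha|\le h$, statement 3 will follow from statement 2.

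7) *Minimality.* For a solution $u=u_h^p$ of type $\emptyset$, no quadrature point has its opening at a threshold. Thus $\Pi_h=\Pi_h^p$ near $u$ in $V_h$, and $u$ is a strict local minimizer.

Now let $\alpha$ belong to the type of $u$, and let $c>0$ be the weight of $y_\alpha$ in the composite rule. Take $v\in V_h$ supported in $U_\alpha$ with $v_2(y_\alpha)=1$. Both directions $\pm v$ are feasible, and

$$
\Pi_h'(u;v)+\Pi_h'(u;-v)=-c\,|\delta_\alpha|<0 .
$$

So $u$ is not a local minimizer. $\square$

**Corollary 1.** *Suppose in addition that $H$ has a negative eigenvalue. Then $u^*$ is not a local minimizer of the continuous energy. It is nevertheless the limit of $(N^*+o(1))(\log1/h)^m$ strict local minimizers of $\Pi_h$.*

*Proof.* We have $\nabla W(p^*)=0$. For $p\ne p^*$ near $p^*$ in a direction of negative curvature, $\Pi_0(u_0^p)\le W(p)<W(p^*)=\Pi_0(u^*)$. Moreover $u_0^p\to u^*$ as $p\to p^*$. $\square$

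**Corollary 2.** *With exact integration, the ball contains a discrete solution for all small $h$. The fronts of any two discrete solutions in it differ by $o(h\log(1/h))$.*

*Proof.* Parts 1) and 2) of the proof of Theorem 1 apply to $Y=\mathrm{id}$. Now (14) reads $y=p$. So $u_h^{\bar p_h}$ is a solution by Lemma 5(b), and (18) gives $x=o(1)$ for every solution. $\square$

## 6. Practical aspects

### 6.1. Stopping

Every solution counted in Theorem 1 passes the stopping test of the bundle method in [5]. A fraction $2^{-m}+o(1)$ of them would also pass any test of local minimality. By Corollary 1, local minimality for (1) does not certify that the computed crack is mechanically stable, however fine the mesh.

### 6.2. Choice of the quadrature rule

By (19), the rule has no influence on the leading term of the count. It does influence the positions of the discrete fronts. For $m=1$, they spread over an interval of length

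$$
\big(\omega_+-\omega_-+o(1)\big)\,\frac{\kappa\delta_1^2}{|H|}\;h\log\frac1h .
$$

| Rule | $\omega_+-\omega_-$ |
|---|---|
| Trapezoidal or midpoint | $1$ |
| Simpson | $2/3$ |
| Two-point Gauss | $1/\sqrt3$ |
| Exact integration (Corollary 2) | $0$ |

So for a fixed quadrature rule, no error estimate $|y-p^*|=O(h)$ can hold for all local minimizers near $u^*$. The leading term of the spread disappears if one integrates exactly, which only requires splitting the edge that contains the front.

## 7. A benchmark problem

We show that the hypotheses can be met with either sign of $H$, and with a unique continuous solution.

Take $\Omega=(0,3)\times(0,1)$, $\Gamma_c=(1,2)$, $\lambda=0$ and $\mu=\frac12$, so that $\kappa=2/\pi$. Apply the traction $(\frac12-x_2,0)$ on the right side. Without adhesive, the displacement is the pure bending $\big(x_1(\frac12-x_2),\frac12x_1^2\big)$. Let $j(t)=\Delta\min(t,\theta)$ with a small $\Delta>0$.

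By Flamant's formula and elliptic regularity at the flat boundary, a traction $\xi=\Delta\phi$ with $0\le\phi\le1$ produces the opening

$$
u_2(s)=\tfrac12s^2+\Delta\int_1^2\big(\kappa\log|s-t|+G(s,t)\big)\phi(t)\,dt,\tag{20}
$$

where $G$ is smooth on $[1,2]^2$. This opening is positive for small $\Delta$, so the constraint is inactive and $Z=\emptyset$.

For $p\in(1,2)$, let $u^p$ correspond to the indicator $\phi$ of $(1,p)$, and put $f(p)=u_2^p(p)$. Uniformly in $p$ and $s$,

$$
\partial_su_2^p(s)=s+\Delta\kappa\log\frac{|s-1|}{|s-p|}+O(\Delta),\qquad f'(p)=p+\Delta\kappa\log(p-1)+O(\Delta).
$$

So $u_2^p$ is strictly increasing for $s\ge(1+p)/2$. For smaller $s$, the logarithmic integral in (20) takes the same value at $s$ and at $1+p-s$. Hence $u_2^p(s)<u_2^p(1+p-s)\le f(p)$.

Thus $u^p$ is a regular solution for the threshold $\theta=f(p)$. It has one front, with $\delta_1=\Delta$ and $H=\Delta f'(p)$.

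**Example 1 (Unstable solution).** For $p$ close to $1$ we have $f'(p)<0$, and Corollary 1 applies.

**Example 2 (Unique solution).** Let $\theta=f(3/2)$. By (20), any solution attains the threshold only within $O(\Delta)$ of $3/2$. Let $s'\le s''$ be the first and last points where it does. Then $\phi=1$ to the left of $s'$, and $\phi=0$ to the right of $s''$.

The kernel $\log(|s''-t|/|s'-t|)$ is nonnegative for $t<s'$, and its modulus has integral $O(s''-s')$ over $(s',s'')$. So (20) gives

$$
0=u_2(s'')-u_2(s')\ge(1-C\Delta)(s''-s').
$$

Hence $s'=s''$, and $u=u^p$ with $f(p)=\theta$ and $p$ near $3/2$. As $f'>0$ there, $p=3/2$. The continuous problem therefore has exactly one solution.

The discrete solutions are bounded, because $0\le\xi\le\Delta$. Arguing as in Lemma 2 and using the closed graph of $\partial j$, we see that they converge to this solution. By Theorem 1, the *total* number of local minimizers of (1) is

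$$
\Big(\frac{2\Delta}{\pi f'(3/2)}+o(1)\Big)\log\frac1h ,
$$

and the total number of KKT-points is asymptotically twice as large.

## Conclusion

We have determined the number and the location of the critical points into which discretization splits a nondegenerate solution of the plane delamination problem. Their number grows like $(\log1/h)^m$, with a constant that depends on neither the quadrature rule nor the sign of the Hessian. The growth is slow, so the effect may be small on a coarse mesh, but refinement increases it. Our proof uses uniform meshes and piecewise linear elements in the plane. Graded meshes, higher-order elements and three-dimensional bodies remain open.
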